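# How far the mean squared error of cross-validation can be decreased for Fisher's rule in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the expected misclassification probability of Fisher's linear rule when the ratio of the dimension $p$ to the sample size $N$ converges in $(0,1)$. The populations have unknown location and covariance, and their Mahalanobis distance is bounded away from zero and infinity. They may be non-normal, with exponential tails, along the discriminant direction only. We show that the largest uniform decrease of the mean squared error of leave-one-out cross-validation (CV) over this model has exact order $1/(N\sqrt{\log N})$. An average of CV over cut-off points attains this order, and no estimator exceeds it. On $\chi^2$-neighbourhoods of size $\Lambda/N$ of normal populations, where $\Lambda\to\infty$ and $\Lambda=N^{o(1)}$, we obtain the first two terms of the minimax risk with their constants. The first term is the risk of CV, although CV is inefficient at the normal populations themselves.

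*2020 Mathematics Subject Classification.* Primary 62H30; Secondary 62C20.

*Key words and phrases.* Discriminant analysis; cross-validation; second-order minimaxity; Hunt–Stein theorem; high dimension.

## 1. Introduction

Suppose that $N_k$ independent $p$-variate observations are drawn from a population $\Pi_k$ $(k=1,2)$, and put $N=N_1+N_2$. Let $\bar x_1,\bar x_2$ be the sample means and $S$ the pooled covariance matrix. For a fixed cut-off point $c$, Fisher's rule assigns $x$ to $\Pi_2$ when
$$d_F(x)=(\bar x_1-\bar x_2)^\top S^{-1}\{x-\tfrac12(\bar x_1+\bar x_2)\}\le c .$$
Our target is $P(2|1)=\Pr\{d_F(x)\le c\mid x\in\Pi_1\}$, where the probability is also taken over the training data. Number the observations so that $x_1,\dots,x_{N_1}$ come from $\Pi_1$. The CV estimator (Lachenbruch and Mickey, 1968) is
$$\hat P_{CV}(c)=\frac1{N_1}\sum_{i\le N_1}1\{d_F^{(-i)}(x_i)\le c\},$$
where $d_F^{(-i)}$ is computed without $x_i$.

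For normal populations with $p$ proportional to $N$, Nakagawa (2018) showed that the mean squared error (MSE) of CV is $O(N^{-1})$ and gave three bias corrections. In his simulations, CV and all three corrections have a much larger MSE than the parametric estimator of Tonda *et al.* (2017). He left open the problem of finding non-parametric methods with a smaller MSE.

Several related results concern the accuracy of CV itself. Zollanvari *et al.* (2011) approximated its moments for normal populations with known covariance. In proportional dimension, Zou *et al.* (2026) obtained sharp rates for smooth losses, Pintelas (2027) obtained exact variances in regression, and Park and Lee (2026) treated logistic regression. Nachum *et al.* (2026) proved lower bounds within the class of $k$-fold estimators. We know of no published bound that compares CV with all estimators of $P(2|1)$ up to the leading constant in this regime.

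We determine both that constant and the order of the next term. Once the populations may be slightly non-normal in one direction, the leading constant of the MSE of CV cannot be decreased uniformly. A relative decrease of order $(\log N)^{-1/2}$ is possible, and this order is the best.

Some of our tools have a long history. Smoothed error counts go back to Glick (1978); see also Efron and Tibshirani (1997). For independent scalar observations, Golubev and Levit (1996) studied second-order minimax estimation of analytic distribution functions, Chacón *et al.* (2014) studied the sinc kernel, and Kim (2014) used Hermite perturbations for normal mixtures. Reduction by the triangular group, followed by a prior on the remaining parameters, is the method of Giri, Kiefer and Stein (1963). The main new step is Lemma 3. It gives a prior on the covariance structure under which the whole data matrix carries asymptotically no more information on the relevant perturbation than the discriminant scores do.

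Section 2 expands CV, and Section 3 contains the construction and the lower bound. Section 4 compares the leading constants with published simulations. The lemmas are proved in the appendix.

## 2. Asymptotic properties of CV

Put $r_k=N_k/N$, $q=p/N$ and $\lambda=1/(r_1r_2)$. Throughout, $N\to\infty$, and $r_1$ and $q$ converge to limits in $(0,1)$. We assume that an observation from $\Pi_k$ has the form
$$x=A\binom{z}{g^*}+m,\qquad z\sim F_k,\quad g^*\sim N_{p-1}(0,I).\tag{1}$$
Here $z$ and $g^*$ are independent and $F_k$ is continuous. The nonsingular matrix $A$ and the vector $m$ are arbitrary, unknown, and common to both populations.

Let $\mu_k,\sigma_k^2$ be the mean and variance of $F_k$, and put
$$\sigma^2=r_1\sigma_1^2+r_2\sigma_2^2,\qquad \Delta=(\mu_1-\mu_2)/\sigma,\qquad \varepsilon=(z-\mu_k)/\sigma .$$
Fix $C_0\ge2$. The model $\mathcal P$ consists of the pairs (1) with $C_0^{-1}\le\Delta\le C_0$ and $\mathrm Ee^{|\varepsilon|/C_0}\le2$ in both populations. The *normal case* is that of normal $F_k$ with a common variance.

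Define
$$D^2=\frac{\Delta^2+\lambda q}{1-q},\qquad \rho=\frac\Delta D,\qquad \omega^2=1-\rho^2=\frac{q(\lambda+\Delta^2)}{\Delta^2+\lambda q},$$
$$\nu=\nu(c,D)=\frac{q/r_1+(1-q)(c-D^2/2)}{D}.$$
Let $\Psi$ and $f$ be the distribution function and density in $\Pi_1$ of $Y=\rho\varepsilon+\omega g$, where $g\sim N(0,1)$ is independent of $\varepsilon$.

A quantity is *negligible* if it is $O(N^{-r})$ for every $r$. We write $X\prec a_N$, or $X=O_\prec(a_N)$, if $\Pr(|X|>N^\eta a_N)$ is negligible for each $\eta>0$, uniformly in the populations and indices concerned. If in addition $\|X\|_4$ is polynomially bounded, then $\|X\|_2\le N^{o(1)}a_N$ for the polynomial rates $a_N$ used below.

Let $y\in\mathbb R^N$ have entries $r_2$ on the first sample and $-r_1$ on the second. Let $d=\bar x_1-\bar x_2$, let $E$ be the $N\times p$ matrix of within-sample residuals, and put
$$W=E^\top E,\qquad \hat D^2=Nd^\top W^{-1}d,\qquad \xi=NEW^{-1}d/\hat D .$$
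Thus $\xi$ is the vector of standardized discriminant scores, with $|\xi|^2=N$. Write the centred vector of the $z_i$ as
$$z_c=\hat\sigma(\hat\varepsilon+\hat\Delta y),\qquad \hat\varepsilon\perp\{\mathbf 1,y\},\quad|\hat\varepsilon|^2=N,\quad\hat\sigma>0 .$$
Let $\mathcal V$ be the column space of the centred data matrix, and let $\mathcal V'=\mathcal V\cap\{y,z\}^\perp$. The projection on a subspace $\mathcal U$ is denoted by $P_{\mathcal U}$.

**Lemma 1.** *There are $g\sim N_N(0,I)$ and a ratio $U=\chi^2_{p-1}/\chi^2_{N-p-1}$ of independent chi-squares, with $z,g,U$ independent, such that*
$$\hat D^2=\hat\Delta^2+(\lambda+\hat\Delta^2)U,\qquad \hat D\xi=\hat\Delta\hat\varepsilon+(\hat D^2-\hat\Delta^2)^{1/2}\hat g .$$
*Here $\hat g$ is the residual of $g$ on $\mathbf 1,y,z$, scaled to length $\sqrt N$. Moreover,*
$$P_{\mathcal V}y=\hat D(\xi+\hat Dy)/(\lambda+\hat D^2).\tag{2}$$
*Given $\mathcal G=\sigma(z,g,U)$, the space $\mathcal V'$ is a uniformly distributed $(p-2)$-dimensional subspace of $\mathcal E=\{\mathbf 1,y,\hat\varepsilon,\xi\}^\perp$.*

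Consequently $\xi_i=\hat\alpha\varepsilon_i+\hat\beta g_i+\hat\tau_k$ in the $k$th sample. The variables $\hat\alpha,\hat\beta,\hat\tau_k,\hat D,\hat\Delta,\hat\sigma/\sigma,U$ are smooth functions of the two normalized chi-squares and the within-sample means of $\varepsilon,g,\varepsilon^2,\varepsilon g,g^2$. Their central values are $\rho,\omega,0,D,\Delta,1,q/(1-q)$.

A dot denotes the linear term of the Taylor expansion about the expectations. Each dotted term has mean zero and variance $O(N^{-1})$, and each remainder is $O_\prec(N^{-1})$. In particular,
$$\dot\sigma=\frac1{2N}\sum_i(\varepsilon_i^2-1),\qquad \dot\Delta=\frac\lambda N\sum_iy_i\varepsilon_i-\Delta\dot\sigma,\qquad \dot D=\frac{\Delta\dot\Delta}{(1-q)D}+\frac{\lambda+\Delta^2}{2D}\dot U .\tag{3}$$
Put $Y_i=\rho\varepsilon_i+\omega g_i$ and
$$L(v)=-f(v)\Big\{\Big(\frac vD+1-q\Big)\dot D+\dot\tau_1\Big\}-\frac{vf(v)+\omega^2f'(v)}\rho\,\dot\alpha+\omega f'(v)\dot\beta .$$

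**Lemma 2.** *Uniformly over $\mathcal P$ and $|c|\le\log^3N$,*
$$\Big\|\hat P_{CV}(c)-\frac1{N_1}\sum_{i\le N_1}1(Y_i\le\nu)-L(\nu)\Big\|_2\le N^{-3/4+o(1)} .$$

For the normal case, define
$$\gamma=-\phi(\nu)\Big(\frac\nu D+1-q\Big),\qquad v_D=\frac{\Delta^4+2\lambda\Delta^2+q\lambda^2}{2D^2(1-q)^3},\qquad V_{\rm par}=r_1\gamma^2v_D,$$
$$V=V_{\rm par}+\Phi(\nu)\{1-\Phi(\nu)\}-\phi(\nu)^2(1+r_1\nu^2/2).\tag{4}$$

**Theorem 1.** *Uniformly over $\mathcal P$, we have $P(2|1)=\Psi(\nu)+O(N^{-3/4+o(1)})$ and $\mathrm{MSE}(\hat P_{CV})=O(N^{-1})$. In the normal case,*
$$N_1\mathrm{MSE}(\hat P_{CV})=V+O(N^{-1/4+o(1)}).$$

*Proof.* The expectation of CV for sample sizes $(N_1+1,N_2)$ is exactly $P(2|1)$. This change of sample size alters $\Psi(\nu)$ by $O(N^{-1})$. Hence the first two assertions follow from Lemma 2.

In the normal case, the identities $\sum_{i\le N_1}\xi_i=0$ and $|\xi|^2=N$ give
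$$\dot\tau_1=-\bar Y_1,\qquad \rho\dot\alpha+\omega\dot\beta=-\frac1{2N}\sum_i(Y_i^2-1),$$
where $\bar Y_1$ is the mean over the first sample. Therefore
$$L(v)=\phi(v)\Big\{\bar Y_1+\frac v{2N}\sum_i(Y_i^2-1)-\Big(\frac vD+1-q\Big)\dot D\Big\}.\tag{5}$$
Let $H_j$ be the orthonormal Hermite polynomials for $\phi$. Then
$$1(v\le\nu)=\Phi(\nu)+\sum_{j\ge1}a_jH_j(v),\qquad a_j=-\phi(\nu)H_{j-1}(\nu)/\sqrt j .$$
For $2\le M\le\infty$, put
$$u_1=\frac1{r_1}\Big(r_2a_2H_2+\sum_{j=3}^Ma_jH_j\Big),\qquad u_2=-a_2H_2,\qquad Z_M=\sum_iu_{k(i)}(Y_i)+N\gamma\dot D,$$
where $k(i)$ is the population of $x_i$. By (5), the approximation in Lemma 2 equals $\Phi(\nu)+Z_\infty/N$. Observe that
$$u_1,u_2\ \text{ have no } H_0\text{ or }H_1\text{ term,}\qquad r_1u_1+r_2u_2\ \text{ has no }H_2\text{ term.}\tag{6}$$
Thus $\sum_iu_{k(i)}(Y_i)$ is uncorrelated with $\dot\sigma$, $\dot\Delta$ and $\dot U$.

We have $N\mathrm{Var}\,\dot\Delta=\lambda+\Delta^2/2$ and $N\mathrm{Var}\,\dot U=2q/(1-q)^3+O(N^{-1})$. By (3), $N\mathrm{Var}\,\dot D=v_D+O(N^{-1})$. Hence
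$$N_1\mathrm{Var}(Z_M/N)=V_M+O(N^{-1}),\qquad V_M=V_{\rm par}+r_2a_2^2+\sum_{j=3}^Ma_j^2 .\tag{7}$$
Parseval's identity gives $V_\infty=V$. ∎

**Remark 1.** In the normal case, the approximation $\Phi(\nu)$ is classical (see Fujikoshi and Seo, 1998). The plug-in estimator $\Phi(\nu(c,\hat D))$ equals $\Phi(\nu)+\gamma\dot D+O_\prec(N^{-1})$, so $N_1$ times its MSE is $V_{\rm par}+o(1)$. By (7), CV is inefficient by a constant factor in this case.

## 3. Decreasing the MSE of CV

### 3.1. Averaging over cut-off points

Method III of Nakagawa (2018) shifts the cut-off point to correct the bias. We average over shifts to decrease the variance. Put
$$\hat P_S=\int_{-\infty}^\infty\hat P_{CV}(c+s)\,\frac{\sin(T_0s)}{\pi s}\,e^{-s^2/(2\log N)}\,ds,\qquad T_0^2=\frac{(1-q)^3\log N}{\lambda q}.$$
This estimator uses only the leave-one-out scores and $N_1,N_2,p$.

**Theorem 2.** *Uniformly over $\mathcal P$,*
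$$N_1\{\mathrm{MSE}(\hat P_{CV})-\mathrm{MSE}(\hat P_S)\}=\frac{f(\nu)+o(1)}\pi\left\{\frac{\lambda q}{(\Delta^2+\lambda q)\log N}\right\}^{1/2}.$$

*Proof.* We have $\nu(c+s,D)=\nu+u$ with $u=(1-q)s/D$. In the variable $u$, the kernel is
$$K(u)=\frac{\sin Tu}{\pi u}e^{-\varsigma^2u^2/2},\qquad T^2=\Big(1+\frac{\Delta^2}{\lambda q}\Big)\log N,\qquad \varsigma^2=\frac{D^2}{(1-q)^2\log N}.$$
The range $|s|>\log^2N$ is negligible, and $\int|K|\le N^{o(1)}$. By Lemma 2, up to $N^{-3/4+o(1)}$ in $L^2$,
$$\hat P_S=\frac1{N_1}\sum_{i\le N_1}J(Y_i)+(K*L)(\nu),\qquad J(v)=\int_{v-\nu}^\infty K(u)\,du .$$

The Fourier transform of $K$ is $\hat K(t)=\Pr(|t+\varsigma g|\le T)\in[0,1]$. For each $\eta>0$, both $1-\hat K$ and $\hat K'$ are negligible on $|t|\le(1-\eta)T$.

Let $R(\varepsilon,g)$ be a monomial of degree at most two. Then $\mathrm E[Re^{itY}]$ and the Fourier transforms of $f$, $vf(v)$ and $f'$ are bounded by $C(1+t^2)e^{-\omega^2t^2/2}$. Also
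$$\omega^2T^2=(1+\Delta^2/\lambda)\log N .$$
By Fourier inversion, convolution with $K$ therefore changes each of $\mathrm E[R\,1(Y\le v)]$, $f$, $vf$ and $f'$ by $O(N^{-1/2-\eta'})$, uniformly in $v$, for some $\eta'>0$.

Put $e(v)=J(v)-1(v\le\nu)$. The last bound controls the bias, the change in $L$, and the covariance of $e(Y_i)$ with $L$. We obtain
$$N_1\{\mathrm{MSE}(\hat P_S)-\mathrm{MSE}(\hat P_{CV})\}=\mathrm Ee(Y)^2+2\mathrm E[e(Y)1(Y\le\nu)]+o(T^{-1}).$$

For $u>0$ we have $e(\nu\pm u)=\pm\int_u^\infty K$, up to a negligible term. By the second mean value theorem, this integral is $O(1/(1+Tu))$. Dominated convergence gives
$$T\,\mathrm Ee(Y)^2=2f(\nu)\int_0^\infty\Big(\int_s^\infty\frac{\sin r}{\pi r}dr\Big)^2ds+o(1)=\frac{f(\nu)}\pi+o(1).$$
Fubini's theorem and two integrations by parts give
$$\mathrm E[e(Y)1(Y\le\nu)]=-\int_0^\infty\frac{\sin Tu}\pi\,\frac{\Psi(\nu)-\Psi(\nu-u)}u\,e^{-\varsigma^2u^2/2}du+o(T^{-2})=-\frac{f(\nu)}{\pi T}+O(T^{-2}).$$
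These estimates are uniform, because $f$ is a convolution with a normal density whose variance is bounded below. The total change is $-f(\nu)/(\pi T)+o(T^{-1})$. ∎

### 3.2. The limit of improvement

Fix $\Delta\in(C_0^{-1},C_0)$, and let $F_1^0=N(r_2\Delta,1)$ and $F_2^0=N(-r_1\Delta,1)$. From now on, $D,\rho,\omega,\nu$ and $V$ refer to this normal pair. Let $\mathcal B(\Lambda)$ consist of the pairs (1), with arbitrary $A$ and $m$, such that
$$\int\big(dF_k/dF_k^0-1\big)^2dF_k^0\le\Lambda/N\qquad(k=1,2).$$
If $\Lambda=o(N)$, the Cauchy–Schwarz inequality gives $\mathcal B(\Lambda)\subset\mathcal P$ for large $N$.

**Theorem 3.** *Let $\Lambda\to\infty$ and $\log\Lambda=o(\log N)$. Then $N_1\mathrm{MSE}(\hat P_{CV})=V+O(N^{-1/4+o(1)})$ uniformly over $\mathcal B(\Lambda)$, and*
$$\inf_{\tilde P}\sup_{\mathcal B(\Lambda)}N_1\mathrm{MSE}(\tilde P)=V-\{1+o(1)\}\frac{\phi(\nu)}\pi\left(\frac{\log\rho^{-2}}{\log\Lambda}\right)^{1/2},$$
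*where the infimum is over all estimators.*

**Corollary 1.** *There are constants $0<C_1<C_2<\infty$ such that, for large $N$,*
$$\frac{C_1}{N\sqrt{\log N}}\le\sup_{\tilde P}\inf_{\mathcal P}\{\mathrm{MSE}(\hat P_{CV})-\mathrm{MSE}(\tilde P)\}\le\frac{C_2}{N\sqrt{\log N}} .$$
*The second inequality also holds for every model containing $\mathcal P$.*

*Proof.* The first inequality follows from Theorem 2, since $f(\nu)$ is bounded below on $\mathcal P$.

Let $s_N$ be $N\sqrt{\log N}$ times the middle expression. By Theorem 1, $s_N=O(\sqrt{\log N})$. If $s_N\to\infty$ along a subsequence, Theorem 3 applies with $\log\Lambda=(\log N)/s_N$. It gives $s_N=O(\sqrt{s_N})$, a contradiction. Enlarging the model can only decrease the infimum. ∎

We prepare two facts for the proof of Theorem 3. First, uniformly for bounded $v$,
$$H_j(v)=\Big(\frac2{\pi j}\Big)^{1/4}e^{v^2/4}\Big\{\cos\Big(v\sqrt{j+\tfrac12}-\frac{j\pi}2\Big)+O(j^{-1/2})\Big\}$$
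(Szegő, 1975, Section 8.22). Two consecutive squared cosines add up to $1+O(j^{-1/2})$. Hence
$$V-V_M=\sum_{j>M}a_j^2=\{1+o(1)\}\frac{\phi(\nu)}{\pi\sqrt M}\qquad(M\to\infty).\tag{8}$$

Secondly, let $M\to\infty$ with $M=o(\log N)$, and put $\Gamma=(\log N)^{3/4}M^{-1/4}$. Then $\Gamma^2/\log N\to\infty$ and $\Gamma\sqrt M=o(\log N)$. Cauchy's estimate for the generating function gives $|H_j(v)|\le C(j+1)^{1/4}e^{\sqrt j|v|}$.

Consider a polynomial in one or two variables with degree at most $M$ and Gaussian $L^2$ norm $N^{o(1)}$. By this estimate, it and its first two derivatives are bounded by $N^{o(1)}$ when its arguments are $O(\Gamma)$. Truncating its arguments to $[-\Gamma,\Gamma]$ changes it negligibly in each Gaussian $L^r$. We denote the truncated function by a superscript $\circ$.

*Proof of Theorem 3: upper bound.* Fix $\eta>0$. Put $\delta=(\Lambda/N)^{1/2}$ and $M=\lceil(1+\eta)\log\Lambda/\log\rho^{-2}\rceil$. Let $J_M=\Phi(\nu)+\sum_{j=1}^Ma_jH_j$, define $c_v$ by $\nu(c_v,D)=v$, and set
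$$\tilde P=J_M(\Gamma)-\int_{-\Gamma}^\Gamma J_M'(v)\hat P_{CV}(c_v)\,dv .$$

For a pair $F\in\mathcal B(\Lambda)$, the moments of any fixed order differ from those of $F^0$ by $O(\delta)$. So do $f$ and $f'$, uniformly. Mark the quantities belonging to $F$ by a subscript. The event $Y_F\le\nu(c_v,D_F)$ can be written as $Y'\le v$, where
$$Y'=\alpha(z-r_2\Delta)+\beta g+\tau,\qquad(\alpha,\beta,\tau)=(\rho,\omega,0)+O(\delta),$$
and these coefficients do not depend on $v$. By Lemma 2, up to $N^{-3/4+o(1)}$ in $L^2$,
$$\tilde P=\frac1{N_1}\sum_{i\le N_1}J_M^\circ(Y_i')-\int_{-\Gamma}^\Gamma J_M'(v)L_F(\nu(c_v,D_F))\,dv .\tag{9}$$

At $F^0$, the right side is $\Phi(\nu)+Z_M/N$ up to a negligible term. This follows from (5) and the identities $-\int J_M'\phi=\phi(\nu)$ and $-\int J_M'(v)v\phi(v)dv=\nu\phi(\nu)$.

The supremum and Lipschitz constant of $J_M^\circ$ are $N^{o(1)}$. Passing from $F^0$ to $F$ therefore changes $N_1$ times the variance of (9) by at most $\delta N^{o(1)}$. Hence $N_1\mathrm{Var}\,\tilde P=V_M+O(N^{-1/4+o(1)})$. The same comparison, after integrating the indicator over $g$, proves the assertion about CV.

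The bias of $\tilde P$ is $-\mathrm E_F\,e(Y')+O(N^{-3/4+o(1)})$, where $e=1(\cdot\le\nu)-J_M$. Choose $\rho<\rho_1<\rho_2<1$ with small fixed gaps. In distribution,
$$Y'=\rho_1Y''+(1-\rho_1^2)^{1/2}g',\qquad Y''=\{\alpha(z-r_2\Delta)+(\beta^2-1+\rho_1^2)^{1/2}g+\tau\}/\rho_1,$$
with an independent standard normal $g'$. Hence $\mathrm E_F\,e(Y')=\mathrm E_F\,e_1(Y'')$, where $e_1=\sum_{j>M}a_j\rho_1^jH_j$.

Nelson's (1973) inequality states that $\|\sum_j\vartheta^jc_jH_j\|_r\le\|\sum_jc_jH_j\|_2$ for $0<\vartheta<1$ and $r=1+\vartheta^{-2}$. With $\vartheta=\rho_1/\rho_2$, it gives $\|e_1\|_r\le\rho_2^M$ for some $r>2$.

Under $F^0$, the variable $Y''$ is normal, and its density relative to $\phi$ is $1+O(\delta)$ in every $L^s(\phi)$, $s<\infty$. Hölder's inequality gives
$$\mathrm E_{F^0}e_1(Y'')=O(\delta\rho_2^M),\qquad \mathrm E_{F^0}e_1(Y'')^2=O(\rho_2^{2M}).$$
By the Cauchy–Schwarz inequality, $\mathrm E_Fe_1(Y'')=O(\delta\rho_2^M)$ as well. For $\rho_2$ close enough to $\rho$, the squared bias contributes $O(\Lambda^{-\eta/2})+N^{-1/2+o(1)}$ to $N_1\mathrm{MSE}$. This is $o(M^{-1/2})$. Now use (8) and let $\eta\to0$. ∎

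For the lower bound we construct a one-parameter family. Fix $\eta\in(0,1)$, and put $M=\lfloor(1-\eta)\log\Lambda/\log\rho^{-2}\rfloor$. From here on, $\varepsilon_i=z_i-\Delta y_i$, and $Y_i$ and the dotted terms are those of $F^0$.

Let $h_k^{(1)}$ be obtained from $u_k$ by replacing each $H_j$ with $\rho^{-j}H_j$. Using (3), define centred quadratic polynomials $h_k^{(2)}$ by
$$\sum_ih^{(2)}_{k(i)}(\varepsilon_i)=N\gamma\dot D^*,\qquad \dot D^*=\frac{\{q\lambda+(2-q)\Delta^2\}\dot\Delta-q\Delta(\lambda+\Delta^2)\dot\sigma}{2\Delta D(1-q)^2}.$$
Put $h_k=h_k^{(1)}+h_k^{(2)}$ and $\bar h_k=h_k^\circ-\int h_k^\circ\phi$. Let $F^t$ be the pair under which $\varepsilon$ has density
$$\phi(\varepsilon)\{1+t\bar h_k(\varepsilon)\},\qquad|t|\le M/\sqrt N .$$
These are densities, because $|t\bar h_k|\le N^{-1/2+o(1)}$. Their $\chi^2$-divergences from $\phi$ are $O(M^2\rho^{-2M}/N)$, so $F^t\in\mathcal B(\Lambda)$ for large $N$.

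Next we randomize $A$. Put
$$n=N-1,\qquad \kappa=\frac{N(1+\Delta^2/\lambda)}p,\qquad s_j=\frac{\kappa(p-j)^2}{n-p}\quad(1\le j\le p).$$
Draw independent $\theta_j\sim N(0,1/s_j)$ and $G_j\sim N_N(0,I)$ for $j<p$, and take the data matrix
$$X=(\theta_1z+G_1,\ \dots,\ \theta_{p-1}z+G_{p-1},\ z).\tag{10}$$
Given $\theta$, this is a sample from (1). Let $Q$ be the $N\times p$ frame obtained by the Gram–Schmidt process from the centred columns of $X$.

**Lemma 3.** *The Fisher information of $Q$ about $t$ satisfies*
$$I(t)\le NV_M/r_1+N^{1/2+o(1)}$$
*uniformly in $|t|\le M/\sqrt N$.*

If $A$ were known, the $z_i$ would be observed, and the $j$th Hermite term would enter the information with the weight $\rho^{-2j}$. The prior (10) removes these weights.

*Proof of Theorem 3: lower bound.* We first expand the target. By Theorem 1, it equals
$$\mathrm E_{F_1^t}\,\Phi\Big(\frac{\nu(c,D_t)-\rho_t(z-\mu_{1,t})/\sigma_t}{\omega_t}\Big)+O(N^{-3/4+o(1)}).$$
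The second derivative of this expectation in $t$ is bounded by $N^{o(1)}$. At $t=0$ the variation of $\rho_t$ has no effect, since $Y$ is then standard normal for every $\rho$. With primes denoting derivatives at $t=0$, the first derivative is
$$\mathrm E[\bar h_1(\varepsilon)1(Y\le\nu)]+\rho\phi(\nu)\mu_1'+\rho^2\nu\phi(\nu)\sigma'+\gamma D' .$$
Comparing term by term with (5), we see that this is $N^{-1}\mathrm{Cov}_0(Z_\infty,\sum_ih_{k(i)}(\varepsilon_i))$ up to a negligible error.

The $h^{(1)}$ part is evaluated by $\mathrm E[H_j(Y)H_l(\varepsilon)]=\rho^j1(j=l)$. For the $h^{(2)}$ part, (3) and $N\mathrm{Cov}(\dot\Delta,\dot\sigma)=-\Delta/2$ give $N\mathrm{Cov}(\dot D,\dot D^*)=v_D$. The cross terms vanish by (6). Thus
$$P_t(2|1)=\Phi(\nu)+tV_M/r_1+O(N^{-3/4+o(1)}).\tag{11}$$

We may restrict attention to estimators with values in $[0,1]$. We use the following form of the Hunt–Stein theorem (Kiefer, 1957; Bondar and Milnes, 1981). Suppose that a dominated model and a $[0,1]$-valued target are invariant under a solvable Lie group. Then the minimax squared-error risk is unchanged when only invariant estimators are allowed.

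We apply this to the maps $X\mapsto XR+\mathbf 1m^\top$, where $R$ is upper triangular with positive diagonal. They preserve $\mathcal B(\Lambda)$ and $P(2|1)$, and $Q$ is a maximal invariant. The maximal risk of a function of $Q$ is at least its average risk under (10) and any prior on $t$.

Take the cosine-squared prior on $|t|\le M/\sqrt N$, whose Fisher information is $\pi^2N/M^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $t$ from below by $\{\sup_tI(t)+\pi^2N/M^2\}^{-1}$. It applies because the likelihood of $Q$ is a positive polynomial in $t$ with bounded coefficients for each $N$. Lemma 3, (11) and the triangle inequality in $L^2$ now give
$$\inf_{\tilde P}\sup_{\mathcal B(\Lambda)}N_1\mathrm{MSE}(\tilde P)\ge V_M-O(M^{-2})-N^{-1/4+o(1)} .$$
Use (8) and let $\eta\to0$. ∎

## 4. Numerical comparison

Table 1 compares (4) with the Monte Carlo results in Table 2 of Nakagawa (2018), for normal populations with $N_1=N_2=25$ and $c=0$. TNW denotes the estimator of Tonda *et al.* (2017). The formulas agree with the simulations to within about four per cent. This checks only the leading constants; we have not simulated $\hat P_S$.

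**Table 1.** MSE $\times100$

| $p/N$ | $\Delta$ | CV, simulated | $V/N_1$ | TNW, simulated | $V_{\rm par}/N_1$ |
|---|---|---|---|---|---|
| 1/5 | 1.05 | 0.846 | 0.835 | 0.496 | 0.492 |
| 1/5 | 1.68 | 0.664 | 0.658 | 0.366 | 0.356 |
| 1/5 | 2.56 | 0.433 | 0.429 | 0.212 | 0.204 |
| 3/5 | 1.05 | 0.996 | 0.970 | 0.611 | 0.612 |
| 3/5 | 1.68 | 0.920 | 0.900 | 0.565 | 0.559 |
| 3/5 | 2.56 | 0.793 | 0.761 | 0.482 | 0.464 |

## 5. Conclusion

The advantage of parametric estimators over CV depends on almost exact normality. No estimator keeps a fixed relative advantage over all perturbations of one coordinate whose $\chi^2$-divergence is at most $\Lambda/N$, however slowly $\Lambda$ diverges. Nevertheless, CV is dominated on $\mathcal P$ for large $N$, and averaging over cut-off points attains the largest possible order of improvement.

We have not determined the best constant in Corollary 1, or whether Theorem 2 extends to populations that are non-normal in many directions. The error rate conditional on the training data is a different target and is not covered.

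## Appendix

### A.1. Proof of Lemma 1

All the quantities are affine invariant, so we take the data matrix $(z,G)$ with $G$ standard normal. The vector $u=\hat D\xi/N=EW^{-1}d$ is the shortest solution of $E^\top u=d$. Hence $u=\hat\Delta\hat\varepsilon/N+u'$, where $u'$ is the shortest solution of
$$G'^\top u'=d',\qquad G'=P_{\{\mathbf 1,y,z\}^\perp}G,\qquad d'=G^\top(\lambda y-\hat\Delta\hat\varepsilon)/N .$$
Given $z$, the vector $d'\sim N_{p-1}(0,(\lambda+\hat\Delta^2)I/N)$ is independent of $G'^\top G'\sim W_{p-1}(N-3,I)$. By the distribution of Hotelling's statistic,
$$N|u'|^2=Nd'^\top(G'^\top G')^{-1}d'=(\lambda+\hat\Delta^2)U .$$

The centred data matrix is $X_c=E+yd^\top$. We have
$$X_cW^{-1}d=\hat D(\xi+\hat Dy)/N,\qquad X_c^\top X_cW^{-1}d=(1+\hat D^2/\lambda)d,\qquad X_c^\top y=Nd/\lambda .$$
These identities prove (2). It follows that $\mathcal V=\mathrm{span}(z_c,P_{\mathcal V}y)\oplus\mathcal V'$ and $\mathcal V'\subset\mathcal E$.

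Given $z$, the law of the data is invariant under the orthogonal maps that fix $\mathbf 1,y,z$. These maps preserve $U$ and act transitively on the possible pairs $(u'/|u'|,\mathcal V')$. This pair is therefore uniform and independent of $U$. We obtain $g$ from $u'/|u'|$ by adjoining an independent radius and an independent normal component in $\mathrm{span}(\mathbf 1,y,z)$. ∎

### A.2. A lemma on random projections

Write $P'=P_{\mathcal V'}$ and $q'=(p-2)/(N-4)$. The entries of $I-P_{\mathcal E}$ are $O_\prec(N^{-1})$.

**Lemma A.1.** (i) *For a $\mathcal G$-measurable matrix $C$,*
$$\mathrm{tr}(P'C)=q'\,\mathrm{tr}(P_{\mathcal E}C)+O_\prec(N^{-1/2}\|C\|_{HS}).$$
(ii) *For each $i\ne j$, there are independent $\mathrm{Beta}((p-2)/2,(N-p-2)/2)$ variables $B_1,B_2$, independent of $\mathcal G$, such that*
$$(P'_{ii},P'_{jj})=(B_1,B_2)+O_\prec(N^{-1}).$$

*Proof.* A 1-Lipschitz function of a Haar matrix in $SO(l)$ deviates from its mean by more than $s$ with probability at most $2e^{-c_1ls^2}$, for an absolute constant $c_1>0$ (Meckes, 2019, Chapter 5). For a fixed projection $P_0$, the map $O\mapsto\mathrm{tr}(OP_0O^\top C)$ is $2\|C\|_{HS}$-Lipschitz. This proves (i).

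For (ii), the projections on $\mathcal E$ of the $i$th and $j$th coordinate vectors lie within $O_\prec(N^{-1})$ of an orthonormal pair. We may fix the subspace and rotate this pair instead. It then has the form
$$v_1,\qquad (v_2-av_1)/\sqrt{1-a^2},\qquad a=v_1^\top v_2,$$
with independent uniform unit vectors $v_1,v_2$. Both $a$ and $v_1^\top P_0v_2$ are $O_\prec(N^{-1/2})$. Thus we can take $B_l=|P_0v_l|^2$. ∎

### A.3. Proof of Lemma 2

Let $\hat\Psi$ be the empirical distribution function of $\xi_1,\dots,\xi_{N_1}$, and put $\hat\nu=\nu(c,\hat D)$. The value $\hat\Psi(v)$ is the empirical measure of the half-plane $\{\hat\alpha\varepsilon+\hat\beta g+\hat\tau_1\le v\}$.

We use the relative Vapnik–Chervonenkis inequality (Boucheron *et al.*, 2005, Section 5.1). It implies that, simultaneously over a class of sets $C$ of fixed VC dimension, empirical and true probabilities differ by $O_\prec(\sqrt{\Pr(C)/N}+N^{-1})$. Applied to strips, it gives
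$$\hat\Psi(v+s)-\hat\Psi(v)\prec s+N^{-1}\quad\text{simultaneously for }v\in\mathbb R,\ s>0 .\tag{12}$$

Next apply it to differences of half-planes. By conditioning on $\varepsilon$, a change of $O_\prec(N^{-1/2})$ in the parameters gives a symmetric difference of probability $O_\prec(N^{-1/2})$. The probability of a half-plane is the smooth function $\mathrm E\Phi((v-\tau-\alpha\varepsilon)/\beta)$. At $(\rho,\omega,0)$, normal integration by parts shows that its derivatives in $\alpha$ and $\beta$ are $-(vf+\omega^2f')/\rho$ and $\omega f'$. Also $\partial\nu/\partial D=-(\nu/D+1-q)$. Hence, uniformly for $s\prec N^{-1/2}$,
$$\hat\Psi(\hat\nu+s)=\frac1{N_1}\sum_{i\le N_1}1(Y_i\le\nu)+L(\nu)+f(\nu)s+O_\prec(N^{-3/4}).\tag{13}$$

Now put $a=N_1/(N_1-1)$ and $\ell_i=(EW^{-1}E^\top)_{ii}$. If $e_i=x_i-\bar x_1$, deleting $x_i$ replaces $W$ by $W-ae_ie_i^\top$ and $d$ by $d-(a-1)e_i$. The Sherman–Morrison formula gives
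$$\frac N{N-3}d_F^{(-i)}(x_i)=\frac{\hat D^2}2+\frac{\hat D\xi_i+a\hat D^2\xi_i^2/(2N)-N(a^2-1)\ell_i/2}{1-a\ell_i}.$$
The column space of $E$ is $\mathrm{span}(\hat\varepsilon,\xi)\oplus\mathcal V'$. Therefore $\ell_i=P'_{ii}+O_\prec(N^{-1})=q+O_\prec(N^{-1/2})$. The $i$th indicator of CV is thus
$$I_i=1\{\xi_i\le\hat\nu+\hat\kappa(P'_{ii}-q)+O_\prec(N^{-1})\},\qquad\hat\kappa=(r_1^{-1}-c+\hat D^2/2)/\hat D\prec1 .$$

Fix a small $\eta>0$, and put
$$p_i^\pm=\Pr\{\xi_i\le\hat\nu+\hat\kappa(B_1-q)\pm N^{-1+\eta}\mid\mathcal G\}.$$
By Lemma A.1(ii), up to errors with negligible expectation,
$$p_i^-\le\mathrm E[I_i|\mathcal G]\le p_i^+,\qquad \mathrm E[I_iI_j|\mathcal G]\le p_i^+p_j^+\quad(i\ne j).$$
Since $\mathrm EB_1=q+O(N^{-1})$, averaging (13) over $B_1$ shows that $\mathrm E[\hat P_{CV}|\mathcal G]$ has the asserted expansion.

Let $\mathcal J=\{i\le N_1:|\xi_i-\hat\nu|\le N^{-1/2+\eta}\}$. Except on an event of negligible probability, $I_i=1(\xi_i\le\hat\nu)$ for all $i\notin\mathcal J$, and this value is $\mathcal G$-measurable. By (12), $|\mathcal J|\prec N^{1/2+\eta}$ and $\sum_i(p_i^+-p_i^-)\prec N^\eta$. Up to a negligible error,
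$$\mathrm{Var}\Big(\sum_iI_i\,\Big|\,\mathcal G\Big)\le|\mathcal J|+2|\mathcal J|\sum_i(p_i^+-p_i^-)\prec N^{1/2+2\eta}.$$
All the terms in the lemma have bounded fourth moments, and $\eta$ is arbitrary. The $L^2$ bound follows. ∎

### A.4. The law of the frame

In the experiment (10), put $b=Q^\top z_c$ and $R_j=\sum_{l>j}b_l^2$. Then $z_c=Qb$, $R_0=|z_c|^2$ and $b_p>0$.

**Lemma A.2.** *Given $z$, the vector $b$ has a density on the hemisphere $\{|b|^2=R_0,\ b_p>0\}$ proportional to*
$$w(b)=\prod_{j=1}^{p-1}\frac{(s_{j+1}+R_j)^{(n-j-1)/2}}{(s_j+R_j)^{(n-j+1)/2}} .$$
*Under $F^t$, we have $|\nabla\log w(b)|\prec1$, and each fixed moment of this quantity is polynomially bounded.*

*Proof.* Condition on $z$ and the first $j-1$ columns. Let $r$ be the residual of $z$ on $\mathbf 1$ and these columns, so that $|r|^2=R_{j-1}$. The residual of column $j$ is $N(0,I+rr^\top/s_j)$ in a space of dimension $n-j+1$. Relative to the uniform law, its direction has the angular normal density
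$$s_j^{1/2}(s_j+R_{j-1})^{(n-j)/2}(s_j+R_j)^{-(n-j+1)/2}.$$
If all these directions were uniform, $b$ would have a density proportional to $R_{p-1}^{(n-p)/2}$ on the hemisphere. Multiplying these factors and using $s_p=0$ gives $w$.

The same description shows that $b_j^2/R_j=(1+R_{j-1}/s_j)T_j$, where the $T_j=\tilde g_j^2/\chi^2_{n-j}$ are independent and $\tilde g_j\sim N(0,1)$. Thus the reciprocals satisfy a linear recursion:
$$R_j^{-1}=(1+T_j)R_{j-1}^{-1}+T_j/s_j .\tag{14}$$
Up to factors $1+O_\prec(N^{-1/2})$, we have
$$R_0=\kappa p,\qquad T_l=\frac{\tilde g_l^2}{n-l},\qquad\prod_{l<i\le j}(1+T_i)=\frac{n-l}{n-j}.$$
Put $k=p-j$. Solving (14) gives
$$\kappa(n-j)R_j^{-1}=\{1+O_\prec(N^{-1/2})\}\Big\{\frac np+(n-p)\sum_{l\le j}\frac{\tilde g_l^2}{(p-l)^2}\Big\}.$$
The sum is $k^{-1}-p^{-1}+O_\prec(k^{-3/2})$. Hence
$$\kappa k/R_j=1+O_\prec(k^{-1/2}).\tag{15}$$
In particular, $R_j^{-1}\prec k^{-1}$. Also $R_j\prec k$, by (15) for $k\ge N^\eta$ and by monotonicity for smaller $k$. The formula for $b_j^2$, together with $b_p^2=R_{p-1}$, then gives $b_l\prec1$ for all $l$.

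Finally, $\partial_l\log w=b_l\sum_{j<l}\Theta_j$, where
$$\Theta_j=\frac{n-j-1}{s_{j+1}+R_j}-\frac{n-j+1}{s_j+R_j}=\frac{2(\kappa k-R_j)-\kappa+\kappa(k-1)/(n-p)}{(s_{j+1}+R_j)(s_j+R_j)} .$$
This cancellation is the reason for the choice of $s_j$. By (15), $\Theta_j\prec k^{-3/2}$. Therefore
$$|\nabla\log w|^2\prec\sum_l(p-l+1)^{-1}\prec1 .$$

For the moments, use $|\Theta_j|\le2n/R_j$ and (14). The product $\prod_j(1+T_j)$ has bounded moments. So does $R_0^{-1}$, because the density of $z$ is at most $2^N$ times a normal density with identity covariance. ∎

### A.5. Proof of Lemma 3

All probabilities refer to $F^t$. The symbol "const" denotes a non-random number, which may depend on $t$ and $N$. Expectations of the polynomials below differ from their values at $t=0$ by at most $N^{-1/2+o(1)}$. In particular, the Taylor expansions of Section 2 remain valid about $F^0$.

The score of the unobserved vector $z$ is
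$$S_t=\sum_i\frac{\bar h_{k(i)}(\varepsilon_i)}{1+t\bar h_{k(i)}(\varepsilon_i)}=\sum_ih_{k(i)}(\varepsilon_i)+\text{const}+O_\prec(1),\tag{16}$$
and $I(t)=\mathrm{Var}\,\mathrm E[S_t|Q]$. We shall find a variable $\mathcal S$ such that
$$\mathrm E[\mathcal S|Q]=0,\qquad S_t+\mathcal S=Z_M+\text{const}+O_\prec(1).\tag{17}$$

*Step 1: integration by parts.* If $z$ were standard normal, rotation invariance would make $Q$ uniform and independent of $(\bar z,b)$. Multiply by the likelihood ratio of $z$ under $F^t$. Given $(Q,\bar z,|z_c|)$, the vector $z_c$ then has a density on a hemisphere of $\mathcal V$ proportional to
$$w(Q^\top z_c)\,e^{\Delta y^\top z}\prod_i\{1+t\bar h_{k(i)}(\varepsilon_i)\}.$$
This density vanishes on the boundary. By (2), $\xi$ is a function of $Q$.

Let $P_*$ be the projection on the tangent space $\mathcal V\cap z^\perp$. Let $\psi$ have entries $\psi^\circ_{k(i)}(\varepsilon_i,\xi_i)$, where $\psi_1,\psi_2$ are polynomials of degree at most $M$ and norm $N^{o(1)}$. The divergence theorem for the Lipschitz field $P_*\psi$ gives $\mathrm E[\mathcal S(\psi)|Q]=0$, where
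$$\mathcal S(\psi)=\sum_i(P_*)_{ii}\,\partial_\varepsilon\psi_i-(p-1)\frac{z_c^\top\psi}{|z_c|^2}+\Delta y^\top P_*\psi+t\zeta^\top P_*\psi+(Q\nabla\log w)^\top P_*\psi\tag{18}$$
and $\zeta_i=\bar h'_{k(i)}(\varepsilon_i)/\{1+t\bar h_{k(i)}(\varepsilon_i)\}$. By the truncation and Lemma A.2, every term has polynomially bounded moments. The truncation is inactive except on an event of negligible probability.

By Lemma 1, $P_*=P'+vv^\top/|v|^2$, where
$$v=P_*y=\frac{\hat D(\xi+\hat Dy)}{\lambda+\hat D^2}-\frac{\hat\Delta(\hat\varepsilon+\hat\Delta y)}{\lambda+\hat\Delta^2},\qquad|v|^2=\frac N{\lambda+\hat\Delta^2}-\frac N{\lambda+\hat D^2}.\tag{19}$$

*Step 2: the last two terms of (18).* Given $(z,\mathcal V,b)$, the vector $\psi$ is fixed, and the law of $Q$ is invariant under rotations of $\mathcal V\cap z^\perp$. Hence $P_*Q\nabla\log w$ has a uniform direction in this $(p-1)$-dimensional space. By Lemma A.2, the last term is
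$$O_\prec(|\psi|\,|\nabla\log w|/\sqrt N)=O_\prec(1).$$

For the fourth term, Lemma A.1(i) gives
$$\zeta^\top P_*\psi=q'\zeta^\top P_{\mathcal E}\psi+(\zeta^\top v)(v^\top\psi)/|v|^2+O_\prec(\sqrt N).$$
Apart from the remainder, this is $N$ times a smooth function of the inner products of $\mathbf 1,y,\varepsilon,\xi,\psi,\zeta$ divided by $N$. The denominators in this function are bounded away from zero near the central values.

Replacing $\xi_i$ by $Y_i$ changes each normalized inner product by $O_\prec(N^{-1/2})$ and leaves an average of independent variables. Each is therefore const $+\,O_\prec(N^{-1/2})$. Since $|t|\le M/\sqrt N$, the fourth term is const $+\,O_\prec(1)$.

*Step 3: the part $h^{(1)}$.* For scalar arguments $\varepsilon,\xi$, put $s=(\varepsilon-\rho\xi)/\omega$. The addition formula for Hermite polynomials is
$$H_j(\varepsilon)=\sum_{l=0}^j\binom jl^{1/2}\rho^{j-l}\omega^lH_{j-l}(\xi)H_l(s).$$
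Also $(\partial_s-s)H_{l-1}=-\sqrt l\,H_l$. Hence the polynomial
$$\psi^{[j]}=\frac\omega q\sum_{l=1}^j\binom jl^{1/2}\rho^{-l}\omega^l\,l^{-1/2}H_{j-l}(\xi)H_{l-1}(s)$$
satisfies
$$q\{\partial_\varepsilon-(\varepsilon-\rho\xi)/\omega^2\}\psi^{[j]}=H_j(\xi)-\rho^{-j}H_j(\varepsilon).\tag{20}$$

Define $\psi_k$ by replacing each $H_j$ in $u_k$ with $\psi^{[j]}$. Under $F^0$, the variable $\psi^{[j]}(\varepsilon,Y)$ is orthogonal to all polynomials of degree less than $j-1$. Together with (6), this shows that the inner products of $\psi$ with $\mathbf 1,y,\varepsilon,\xi$ are all $O_\prec(\sqrt N)$.

By Lemma A.1(i), the first term of (18) is $q\sum_i\partial_\varepsilon\psi_i+O_\prec(1)$. The next two terms form the inner product of $\psi$ with $\Delta v-(p-1)z_c/|z_c|^2$. This vector is a linear combination of $\mathbf 1,y,\varepsilon,\xi$. By (19) and $\lambda+D^2=(\lambda+\Delta^2)/(1-q)$, its coefficients are within $O_\prec(N^{-1/2})$ of those of
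$$\frac{\Delta\{(1-q)D\xi-\Delta\varepsilon+\lambda qy\}-\lambda q(\varepsilon+\Delta y)}{\lambda+\Delta^2}=-\frac q{\omega^2}(\varepsilon-\rho\xi).$$
Therefore (20) yields
$$\mathcal S(\psi)=\sum_iu_{k(i)}(\xi_i)-\sum_ih^{(1)}_{k(i)}(\varepsilon_i)+\text{const}+O_\prec(1).\tag{21}$$

We may replace $\xi_i$ by $Y_i$ in (21). Indeed,
$$\xi_i-Y_i=(\hat\alpha-\rho)\varepsilon_i+(\hat\beta-\omega)g_i+\hat\tau_{k(i)},$$
with coefficients $O_\prec(N^{-1/2})$. By (6), the within-sample sums of $u_k'(Y_i)$ are $O_\prec(\sqrt N)$, and so are the total sums of $u_{k(i)}'(Y_i)\varepsilon_i$ and $u_{k(i)}'(Y_i)g_i$. Taylor's formula bounds the change by $O_\prec(1)$.

*Step 4: the part $h^{(2)}$.* Apply (18) with $y$ in place of $\psi$. By (19), its first three terms sum to
$$-\frac{(p-1)\hat\Delta}{\hat\sigma(\lambda+\hat\Delta^2)}+\frac{N\Delta}{\lambda+\hat\Delta^2}-\frac{N\Delta}{\lambda+\hat D^2}.$$
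Expanding in $(\hat\Delta,\hat\sigma,\hat D)$ and using the definition of $\dot D^*$, we obtain
$$\mathcal S(y)=Nc_*(\dot D-\dot D^*)+\text{const}+O_\prec(1),\qquad c_*=\frac{2\Delta D(1-q)^2}{(\lambda+\Delta^2)^2}.\tag{22}$$

By (16), (21) and (22), the variable $\mathcal S=\mathcal S(\psi)+(\gamma/c_*)\mathcal S(y)$ satisfies (17). The moment bounds turn the remainder in (17) into an $L^2$ bound of $N^{o(1)}$. Hence
$$I(t)\le\mathrm{Var}(S_t+\mathcal S)\le\{(\mathrm{Var}\,Z_M)^{1/2}+N^{o(1)}\}^2 .$$
Since $Z_M$ is a sum of independent terms, (7) gives $\mathrm{Var}\,Z_M=NV_M/r_1+O(N^{1/2+o(1)})$ under $F^t$. This proves the lemma. ∎
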